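# A Short Proof of Linear Convergence for the High-Resolution ODE of the Generalized Nesterov Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fodor proved that the differential equation modelling a three-parameter version of Nesterov's method converges with linear rate on smooth strongly convex functions, for every nonnegative gradient correction coefficient Γ. We give a simpler proof. We take the classical heavy-ball energy and add a multiple of a Bregman distance, whose derivative cancels the only Hessian term of unknown sign. One differentiation and one polarization identity then handle all Γ at once, with no parameter to tune. The argument also improves the exponent in Fodor's theorem by a factor of at least four, and reduces the constant from quadratic to linear in Γ.

## 1 Introduction

Momentum is the usual way to speed up gradient descent without computing second derivatives. The two best known momentum methods for minimizing a function $f$ both belong to the family

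$$x_{k+1}=x_k+\beta(x_k-x_{k-1})-\alpha\nabla f\big(x_k+\gamma(x_k-x_{k-1})\big),$$

known as the generalized Nesterov accelerated gradient method (GNAG). The ratio $\Gamma=\gamma/\beta$ measures the amount of gradient correction. Polyak's heavy-ball method has $\Gamma=0$ and Nesterov's method has $\Gamma=1$.

Shi, Du, Jordan and Su [5] modelled these two methods by high-resolution ordinary differential equations (ODEs) and proved that the solutions converge with linear rate. Fodor [2] extended the model and the proof to GNAG. His main result [2, Theorem 6] concerns an $m$-strongly convex $f$ with $L$-Lipschitz gradient and minimizer $x^*$. It states that for $\Gamma\ge0$ and $0<\alpha<1/L$, the solution $X$ of the ODE in Definition 2 below satisfies

$$f(X(t))-f(x^*)\le\frac{2\Gamma^2+4\Gamma+15}{4}\,\frac{\|x_0-x^*\|^2}{\alpha}\,e^{-\frac{\sqrt m}{4(\Gamma+1)}t}.\tag{1}$$

(The hypothesis $\Gamma\ge0$ is misprinted there as $\alpha\ge0$.)

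Shorter arguments have since appeared for part of this range. The exponent $\sqrt m$ follows for $\Gamma\le1$ from Maskan, Zygalakis, Eftekhari and Yurtsever [4, Theorem 4(a)], for $0<\Gamma\le1$ from Wang and Peypouquet [7, Theorem 2], and for $\Gamma\le2$ from Li, Shi and Song [3, Theorem 1]. All of these proofs, like those of [2] and [5], deal with the gradient correction by placing $\Gamma\sqrt\alpha\,\nabla f(X)$ inside a squared norm.

Here we prove (1) for all $\Gamma\ge0$ while keeping the gradient out of the square. What remains is the familiar computation for the heavy-ball equation [6, 8] with one extra term.

## 2 Preliminaries

We need only the following elementary facts.

### 2.1 The Class of Objective Functions

**Definition 1.** *For $0<m\le L$, the class $S^2_{m,L}(\mathbb R^n)$ consists of the twice differentiable functions $f:\mathbb R^n\to\mathbb R$ with $mI\preceq\nabla^2f(x)\preceq LI$ for all $x$.*

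These are the twice differentiable $m$-strongly convex functions with $L$-Lipschitz gradient, as in [2]. After a translation and the subtraction of a constant, we may assume in all computations that

$$x^*=0,\qquad f(x^*)=0.$$

Since $\nabla f(0)=0$, Taylor's theorem and the mean value inequality give

$$0\le f(x)\le\frac L2\|x\|^2,\qquad\|\nabla f(x)\|\le L\|x\|.\tag{2}$$

### 2.2 The Bregman Distance

Let

$$D(x)=x^T\nabla f(x)-f(x).$$

This equals $f(0)-f(x)-\nabla f(x)^T(0-x)$, the Bregman distance between the minimizer and $x$. Taylor's theorem at $x$ therefore gives

$$\frac m2\|x\|^2\le D(x)\le\frac L2\|x\|^2.\tag{3}$$

Along any differentiable curve $X(t)$, the product rule gives

$$\frac{d}{dt}D(X)=X^T\nabla^2f(X)\dot X.\tag{4}$$

## 3 Convergence of the ODE

Fix $f\in S^2_{m,L}(\mathbb R^n)$, $\Gamma\ge0$ and $0<\alpha\le1/L$. We write $s=\sqrt{m\alpha}$, so that $0<s\le1$.

**Definition 2** ([2, Definition 4])**.** *The high-resolution ODE associated with GNAG is the initial value problem*

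$$\ddot X+2\sqrt m\,\dot X+\Gamma\sqrt\alpha\,\nabla^2f(X)\dot X+(1+s)\nabla f(X)=0,\tag{5}$$

*where $X(0)=x_0$ and $\dot X(0)=\sqrt\alpha\,\nabla f(x_0)$.*

### 3.1 Linear Convergence

**Lemma 1.** *Let $X$ solve (5) and put $V=\dot X+\sqrt m\,X$. Then*

$$\mathcal E(t)=\frac12\|V\|^2+(1+s)f(X)+\Gamma sD(X)$$

*satisfies $\dot{\mathcal E}\le-\dfrac{\sqrt m}{\max(1,\Gamma)}\,\mathcal E$.*

*Proof.* Write $H=\nabla^2f(X)$. Equation (5) says that

$$\dot V=-\sqrt m\,\dot X-\Gamma\sqrt\alpha\,H\dot X-(1+s)\nabla f(X).$$

Using this and (4), we get

$$\begin{aligned}
\dot{\mathcal E}&=-\sqrt m\,V^T\dot X-\Gamma\sqrt\alpha\,(V-\sqrt m\,X)^TH\dot X-(1+s)(V-\dot X)^T\nabla f(X)\\
&=-\sqrt m\,V^T\dot X-\Gamma\sqrt\alpha\,\dot X^TH\dot X-\sqrt m\,(1+s)\big(f(X)+D(X)\big).
\end{aligned}$$

The middle term is nonpositive. For the first term, polarization and (3) give

$$V^T\dot X=\frac12\|V\|^2+\frac12\|\dot X\|^2-\frac m2\|X\|^2\ge\frac12\|V\|^2-D(X).$$

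Hence

$$\dot{\mathcal E}\le-\sqrt m\left(\frac12\|V\|^2+(1+s)f(X)+sD(X)\right).$$

The three terms in the bracket are nonnegative, so $\mathcal E$ is at most $\max(1,\Gamma)$ times the bracket. □

It remains to estimate $\mathcal E(0)$. By (2), (3) and $L\le1/\alpha$, we have $\|V(0)\|\le(1+s)\|x_0\|/\sqrt\alpha$, and both $f(x_0)$ and $D(x_0)$ are at most $\|x_0\|^2/(2\alpha)$. As $s\le1$, this gives

$$\frac{\mathcal E(0)}{1+s}\le\left((1+s)+1+\frac{\Gamma s}{1+s}\right)\frac{\|x_0\|^2}{2\alpha}\le\frac{\Gamma+6}{4}\,\frac{\|x_0\|^2}{\alpha}.\tag{6}$$

**Theorem 2.** *Let $f\in S^2_{m,L}(\mathbb R^n)$, $\Gamma\ge0$ and $0<\alpha\le1/L$, and let $X$ solve the problem in Definition 2. Then for all $t\ge0$,*

$$f(X(t))-f(x^*)\le\frac{\Gamma+6}{4}\,\frac{\|x_0-x^*\|^2}{\alpha}\,e^{-\frac{\sqrt m}{\max(1,\Gamma)}t}.$$

*In particular, (1) holds.*

*Proof.* Let $r=\sqrt m/\max(1,\Gamma)$. By Lemma 1 the function $e^{rt}\mathcal E(t)$ is nonincreasing, so

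$$(1+s)f(X(t))\le\mathcal E(t)\le\mathcal E(0)e^{-rt}.$$

Now apply (6). The bound (1) follows because $\Gamma+6\le2\Gamma^2+4\Gamma+15$ and $\max(1,\Gamma)\le4(\Gamma+1)$. □

### 3.2 Dependence of the Rate on Γ

Fodor remarks that the rate in (1) is probably not the best possible, and Theorem 2 confirms this. The following example shows that, for fixed $m$ and $\alpha$, the exponent must nevertheless decrease like $1/\Gamma$.

Take $n=1$, $f(x)=mx^2/2$, $x_0\ne0$ and $\Gamma>1$. Then (5) is linear, and $e^{-w\sqrt m\,t}$ solves it exactly when

$$w^2-(2+\Gamma s)w+(1+s)=0.$$

The left side is positive at $w=0$ and equals $(1-\Gamma)s<0$ at $w=1$, so the roots satisfy $0<w_-<1<w_+$. Their sum gives $w_+>\Gamma s$, and their product then gives $w_-<2/(\Gamma s)$. Since $\dot X(0)/X(0)>0$, the solution is not a multiple of $e^{-w_+\sqrt m\,t}$. Thus $f(X(t))$ decays with exponent exactly $2w_-\sqrt m$, which is less than $4/(\Gamma\sqrt\alpha)$.

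## 4 Discussion

The ingredients of the proof are known. The first two terms of $\mathcal E$ form the standard energy for the heavy-ball equation, found in Wilson, Recht and Jordan [8] and Siegel [6], and for $\Gamma=0$ Lemma 1 is essentially their argument. Identity (4) is the usual formula for differentiating a Bregman distance. Testing a Hessian-damped equation against $X-x^*$ is also a classical device in the theory begun by Alvarez, Attouch, Bolte and Redont [1]. Our contribution is the observation that adding $\Gamma sD(X)$ to the heavy-ball energy accounts for the whole gradient correction. It works because the heavy-ball computation already leaves a spare term $sD(X)$, which comes from the coefficient $1+s$ in (5).

This removes several steps from the earlier arguments.

- The proof in [2], following [5], uses an energy with two squares, one of which contains three vectors. That square has to be split and compared term by term with the derivative, after two different strong convexity inequalities have been combined.
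- The proof in [3] uses the single square $\|\dot X+\sqrt m\,X+\Gamma\sqrt\alpha\,\nabla f(X)\|^2$. Expanding it produces a multiple of $\|\nabla f(X)\|^2$, and the proof needs a second convexity inequality and the restriction $\Gamma\le2$. For $1<\Gamma\le2$ its exponent is better than ours.
- The family of energies in [7] can be adapted to large $\Gamma$, but its weights must then be chosen as functions of $\Gamma$ and checked against sign conditions. The initial energy is also quadratic in $\Gamma$, so recovering the constant in (1) takes a further estimate.

Lemma 1 has no free weights and no squared gradient, and it uses only $\nabla^2f\succeq0$, $f\ge0$ and the lower bound in (3). The constant $L$ and the initial velocity enter only in (6). Like the theorem it reproves, Theorem 2 concerns the ODE and makes no claim about the discrete iterates. It would be interesting to know whether a Bregman term simplifies their analysis as well.
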